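# A Tree Basis for Univariate hp-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hp-approximation in $L_2(0,1)$, that is, approximation by piecewise polynomials of variable order on dyadic partitions, where the complexity $N$ is the sum of the orders. Binev's near-best algorithm records such an approximation by a tree with $N$ leaves, whose ghost nodes count degrees of freedom but carry no functions. We ask whether functions can be assigned to the nodes once and for all. We construct a Riesz basis, with one function per node and Riesz bounds arbitrarily close to 1, such that every hp-space of complexity $N$ lies in the span of the functions on a tree with $\mathcal O(N\log N(\log\log N)^4)$ leaves. With this many terms, both thresholding and the h-adaptive tree algorithm in the fixed basis come within a constant factor of the best hp-error of complexity $N$, for every function. We also prove that no Riesz basis achieves this with $o(N\log N)$ terms. The constants in the construction are large, and we do not claim practical efficiency.

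**Keywords:** hp-adaptivity, tree approximation, Riesz bases, thresholding, instance optimality.

**MSC numbers:** 41A15, 41A17, 42C15, 42C40, 65D15.

## 1 Introduction

Adaptive approximation of fixed polynomial order has two descriptions. One can choose a partition of the domain, or one can choose a tree of terms from a wavelet expansion. For piecewise constants the link is the Haar basis, and for any other fixed order it is Alpert's basis [1]. The second description makes the spaces nested and reduces approximation to the selection of coefficients, see [6]. When the order may also vary from cell to cell, the theory has relied on the first description. In this paper we supply the second one for functions of one variable and determine its cost up to iterated logarithms.

We identify the dyadic subintervals of $\Omega=[0,1]$ with the nodes of the infinite binary tree rooted at $\Omega$. A node of length $2^{-j}$ has level $j$. A *full tree* is a finite subtree $T$ containing the root in which every node has two children or none. Its leaves $\mathcal L(T)$ partition $\Omega$. Let $\Pi_p$ be the real polynomials of order $p$ (degree less than $p$), and let $\Pi_p(J)$ be their restrictions to $J$, extended by zero. An assignment of orders $\mathcal P(J)\ge1$ to the leaves defines an hp-space and its complexity,

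$$V(T,\mathcal P):=\bigoplus_{J\in\mathcal L(T)}\Pi_{\mathcal P(J)}(J),\qquad \#\mathcal P:=\sum_{J\in\mathcal L(T)}\mathcal P(J).\tag{1.1}$$

With $\|\cdot\|$ denoting the $L_2$-norm, the best hp-error is

$$\sigma_n(f):=\min\{\|f-v\|^2:\ v\in V(T,\mathcal P),\ \#\mathcal P\le n\}.\tag{1.2}$$

Building on [3], Binev [2] gave an algorithm whose output of complexity $N$ has error at most $\frac{2N-1}{N-n+1}\sigma_n$ for $n\le N$. He represents the order $\mathcal P(J)$ by a *ghost tree* with $\mathcal P(J)$ leaves placed under $J$. The extended trees grow one split at a time, but the corresponding hp-spaces need not be nested. The need to revise earlier decisions is discussed in [4].

Ghost nodes are only counters, whereas each internal node of an h-adaptive tree carries a Haar function. It is natural to ask whether ghost nodes can carry functions too. Given a function $\phi_0$ and one function $\phi_\Delta$ for each node, we associate with a full tree $\mathcal T$ the space

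$$X(\mathcal T):=\operatorname{span}\big(\{\phi_0\}\cup\{\phi_\Delta:\ \Delta\in\mathcal T\setminus\mathcal L(\mathcal T)\}\big).\tag{1.3}$$

It has $\#\mathcal L(\mathcal T)$ generators. Is there a stable basis for which every hp-space of complexity $N$ lies in some $X(\mathcal T)$ of dimension close to $N$?

A wavelet basis with a fixed number of vanishing moments does not qualify, since a single polynomial can have infinitely many nonzero coefficients. The closest earlier work uses *quarklets*, which enrich wavelets by polynomial factors. Exponential-type rates for model singularities are proved in [8, 13], and Binev's algorithm is adapted to quarklets in [7, 10]. These systems are redundant frames, and the algorithms still have to choose between h- and p-refinement. Our first result needs no redundancy. Set

$$\lambda(p):=\log(p+2)\,\big(\log\log(p+20)\big)^4 .$$

**Theorem 1.1** *For every $0<\delta<1$ there are a constant $C_\delta$ and a Riesz basis $\{\phi_\nu\}=\{\phi_0\}\cup\{\phi_\Delta\}$ of $L_2(0,1)$, with dual basis $\{\psi_\nu\}$, having the following properties. For all $f\in L_2(0,1)$,*

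$$(1-\delta)\|f\|\le\Big(\sum_\nu\langle f,\psi_\nu\rangle^2\Big)^{1/2}\le(1+\delta)\|f\| .\tag{1.4}$$

*For every pair $(T,\mathcal P)$ there is a full tree $\mathcal T\supset T$ such that*

$$V(T,\mathcal P)\subset X(\mathcal T),\qquad \#\mathcal L(\mathcal T)\le C_\delta\sum_{J\in\mathcal L(T)}\mathcal P(J)\,\lambda(\mathcal P(J)).\tag{1.5}$$

The inclusion in (1.5) is exact, and nothing is assumed about the depth or grading of $T$. The logarithm involves only the orders, so partitions of bounded order cost $\mathcal O(N)$ terms.

The theorem turns the h-adaptive algorithm of [2, Section 2] into an hp-method. We apply that algorithm to the local errors

$$e(\Delta):=\sum_{K\subseteq\Delta}\langle f,\psi_K\rangle^2 ,\tag{1.6}$$

where $K$ runs over nodes. It produces nested trees $\mathcal T_N$ with $N$ leaves. Let $f_N$ be the part of the expansion of $f$ that lies in $X(\mathcal T_N)$.

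**Corollary 1.2** *Let $f\in L_2(0,1)$, $n\ge1$, $m:=\lceil C_\delta n\lambda(n)\rceil$ and $\gamma:=\big(\frac{1+\delta}{1-\delta}\big)^2$. Let $g_m$ be the sum of the $m$ terms of the expansion of $f$ whose coefficients are largest in modulus. Then*

$$\|f-g_m\|^2\le\gamma\,\sigma_n(f),\qquad \|f-f_N\|^2\le\gamma\,\frac{N}{N-m+1}\,\sigma_n(f)\quad\text{for } N\ge m .\tag{1.7}$$

The logarithm cannot be removed, even if the tree structure is dropped.

**Theorem 1.3** *Given any Riesz basis of $L_2(0,1)$, let $M(N)$ be the supremum of the number of nonzero coefficients of $v$ over all $v\in V(T,\mathcal P)$ with $\#\mathcal P\le N$. Then*

$$\limsup_{N\to\infty}\frac{M(N)}{N\log N}\ge c>0,\tag{1.8}$$

*where $c$ depends only on the Riesz bounds.*

In particular, taking $f$ with $\sigma_n(f)=0$ shows that no estimate like (1.7) can hold with $m=o(n\log n)$, whatever the factor in front of $\sigma_n$.

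**Remark 1.4** *The logarithm is caused by stability. The truncated powers $(x-a)_+^k$, with dyadic $a\in[0,1)$ and $k\ge0$, are linearly independent and represent every function in $V(T,\mathcal P)$ with at most $2\#\mathcal P$ terms.*

The construction has to reconcile two demands. The dual function of a small node must annihilate polynomials of high order on large intervals, which requires long tails. Yet a step function on $N$ cells may interact with only $\mathcal O(N)$ dual functions. We place the tails on very short intervals, give them many vanishing moments on each of these intervals, and encode the owner of a tail in the binary addresses of the intervals.

Adding corrections to gain vanishing moments is familiar from lifting and stable completions [5, 14]. The admissible size of the tails is governed by a logarithmic integral, as in Bernstein's weighted approximation problem [11] and in the construction of wavelets with subexponential decay [9].

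Section 2 contains two polynomial estimates. We construct the basis in Section 3, prove Theorem 1.1 and Corollary 1.2 in Section 4, and prove Theorem 1.3 in Section 5.

## 2 Two Estimates for Polynomials

In this section and the next, $C$ denotes absolute constants. For an interval $B$, let $\|\cdot\|_B$ be the uniform norm and let $E_k(F,B):=\min_{Q\in\Pi_k}\|F-Q\|_B$. For $R\in\Pi_d$, V. Markov's inequality gives

$$\|R^{(k)}\|_B\le\frac1{k!}\Big(\frac{2d^2}{|B|}\Big)^kE_k(R,B).\tag{2.1}$$

Since $k!\ge(k/e)^k$, the Taylor polynomial $\tau\in\Pi_k$ of $R$ at any point of a subinterval $K\subset B$ satisfies

$$\|R-\tau\|_K\le\Big(\frac{15\,d^2|K|}{k^2|B|}\Big)^kE_k(R,B).\tag{2.2}$$

We also use the Bernstein–Walsh inequality. If $z\in\mathbb C$ is within distance $\beta|B|$ of the midpoint of $B$, where $\beta\ge1$, then

$$|R(z)|\le(5\beta)^d\|R\|_B .\tag{2.3}$$

The first lemma is a sampling inequality in the spirit of [12].

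**Lemma 2.1** *Let $1\le k\le d$, $u\ge1$ and $(d/k)^2\le2^u$. Divide $B$ into equal intervals $K$, whose number is between $4^u$ and $3\cdot4^u$. In each $K$ choose a subinterval $K^*$ of length $2^{-u}|K|$. Then*

$$E_k(R,B)\le2^{Cuk}\max_KE_k(R,K^*),\qquad R\in\Pi_d .\tag{2.4}$$

**Proof.** Let $g:=R^{(k)}$, and choose $K$ and $x\in K$ with $|g(x)|=\|g\|_B$. Let $\tau$ be the Taylor polynomial of $g$ at $x$ of order $n:=16k$. By (2.2), $\|g-\tau\|_K\le(2^{-u}/16)^n\|g\|_B$. Applying (2.3) to $\tau$ on $K^*$ gives

$$\|g\|_B=|\tau(x)|\le(5\cdot2^u)^n\|g\|_{K^*}+(5/16)^n\|g\|_B .$$

Hence $\|g\|_B\le2^{Cuk}\|g\|_{K^*}$. Now use $E_k(R,B)\le|B|^k\|g\|_B/k!$ and (2.1) on $K^*$. Together these contribute a factor of at most $\big(15(d/k)^2|B|/|K^*|\big)^k\le(45\cdot16^u)^k$. ∎

The second lemma converts bounds on nested real intervals into a bound on a disc. We need it without the loss of a constant at every scale, and we use the method of Carleman and Tsuji [15].

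**Lemma 2.2** *Let $s<j$, and let $B_{s+1}\subset\dots\subset B_j$ be intervals containing $0$, with $|B_j|=2^j$. Let $W_s>0$ and $W_i=2^{\alpha_i}W_{i-1}$, where $\alpha_i\in\{\frac12,1\}$. For $s<i<j$, assume that $B_i$ contains at least one of $[-2^i,0]$ and $[0,2^i]$, and contains both if $\alpha_i=1$. Let $L_i\ge0$, and let $F$ be a polynomial of order at most $L_j$ with $\|F\|_{B_i}\le e^{L_i}$ for $s<i\le j$. Then*

$$\log|F(z)|\le CW_s\sum_{i=s+1}^j\frac{L_i}{W_i},\qquad |z|\le2^{s+2}.\tag{2.5}$$

**Proof.** By (2.3), $\log|F|\le CL_j$ for $|z|\le2^{j+2}$. This settles the case $j<s+7$. Otherwise let $\Gamma$ be the union, over $s<i<j$, of those segments $\pm[2^{i-1},2^i]$ that lie in $B_i$.

Fix $s+7\le i\le j$. Let $\omega$ be the harmonic measure of the circle $|z|=2^{i-1}$ in $\{|z|<2^{i-1}\}\setminus\Gamma$, extended by zero to $\Gamma$. It is bounded and subharmonic in the disc. Set $D(\rho):=\int_{|z|<\rho}|\nabla\omega|^2$. Caccioppoli's inequality gives $D(2^{i-2})\le C$.

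Let $s<l<i$ and $2^{l-1}<\rho<2^l$. On the circle of radius $\rho$, the function $\omega$ has a zero, and it has two antipodal zeros if $\alpha_l=1$. Wirtinger's inequality gives $\int\omega^2d\theta\le\alpha_l^{-2}\int\omega_\theta^2\,d\theta$. By Green's formula, for almost every such $\rho$,

$$D(\rho)=\int\omega\,\rho\,\omega_\rho\,d\theta\le\frac1{2\alpha_l}\int(\omega_\theta^2+\rho^2\omega_\rho^2)\,d\theta=\frac{\rho D'(\rho)}{2\alpha_l}.$$

Thus $D(2^l)/W_l^2$ is nondecreasing in $l$, and $D(2^{s+4})\le C(W_s/W_i)^2$. For $|z|\le2^{s+2}$ and $2^{s+3}<\rho<2^{s+4}$, subharmonicity and Wirtinger's inequality give $\omega(z)^2\le C\rho D'(\rho)$. Integration against $d\rho/\rho$ yields $\omega(z)\le CW_s/W_i$.

Now consider the domain $\{|\zeta|<2^{j-1}\}\setminus\Gamma$. By the maximum principle, the part of its boundary in $\{|\zeta|\ge2^{i-1}\}$ has harmonic measure at most $CW_s/W_i$ at $z$. For $s<i<s+7$ this bound is trivial. We have $\log|F|\le L_i$ on the segments of index $i$ and $\log|F|\le CL_j$ on the outer circle. Since $\log|F|$ is subharmonic, (2.5) follows. ∎

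## 3 Construction of the Basis

Let $s_0$ be a multiple of 4 that is sufficiently large in terms of $\delta$, and set $r:=2^{3s_0/4}$. We start from Alpert's orthonormal basis $\{a_\nu\}$ of order $r$. It consists of an orthonormal basis of $\Pi_r(\Omega)$ and, for each node $\Delta$ with children $\Delta'$ and $\Delta''$, an orthonormal basis $a_{\Delta,1},\dots,a_{\Delta,r}$ of $(\Pi_r(\Delta')\oplus\Pi_r(\Delta''))\ominus\Pi_r(\Delta)$. For the polynomials and for nodes of level at most $s_0$, we put $\psi_\nu:=a_\nu$. The other functions will be corrected. We pass to one function per node at the end of the proof.

For $s\ge s_0$, let

$$t_s:=\lceil21\log_2s\rceil,\qquad u_s:=3s+3 .$$

Fix a node $\Delta$ of level $j>s_0$. All the objects defined next depend on $\Delta$. Let $I_s$ be its ancestor of length $2^s|\Delta|$, with $I_s:=\Omega$ for $s>j$, and let $\hat I_s:=I_{s+t_s}$. For $s_0\le s\le j$, let $B_s$ be the union of $I_s$ and those of its two neighbors of the same length that lie in $\hat I_s$. Then

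$$\Delta\subset B_{s_0}\subset\dots\subset B_j=\Omega .$$

Put $\alpha_s:=1$ if $B_s$ includes both neighbors and $\alpha_s:=\frac12$ otherwise. Set $W_{s_0}:=2^{s_0}$, and for $s_0<s\le j$ define

$$W_s:=2^{\alpha_s}W_{s-1},\qquad \ell_s:=\frac{W_s}{s\log^2s},\qquad k_s:=\Big\lceil\frac{\ell_s}{\log s}\Big\rceil,\qquad k_s':=\Big\lceil\frac{W_s}{s^3}\Big\rceil .\tag{3.1}$$

Since $s_0$ is large, we have $t_s\le s$, the sequence $k_s$ is nondecreasing, and

$$2^{s/2}\le W_s\le2^s,\qquad r\le k_s'\le k_s\le\ell_s,\qquad \ell_{s+1}\ge\tfrac43\ell_s .\tag{3.2}$$

The *address* of a node is the binary word describing the path to it from the root. We pad it with leading zeros when necessary. For a word $w$, let $K^w$ be the descendant of $K$ whose address is obtained by appending $w$. For $s_0<s\le j$ we define two families of intervals.

- Divide $B_s$ into nodes $K$ of length $4^{-t_s}|I_s|$. The *primary sites* of $(\Delta,s)$ are the nodes $S=K^w$, where $w$ consists of the last $t_s$ digits of the address of $\Delta$.
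- Divide each primary site into $4^{u_s}$ equal nodes $K$. The *secondary sites* of $(\Delta,s)$ are the nodes $S'=K^{w'}$, where $w'$ is the following word of length $u_s$:

$$w':=(\text{last } s+2 \text{ digits of the address of }\Delta)\ 0\ \underbrace{1\cdots1}_{s}\ \underbrace{0\cdots0}_{s}.\tag{3.3}$$

Thus $|S|=8^{-t_s}|I_s|$ and $|S'|=8^{-u_s}|S|\ge2^{-9s}|\Delta|$.

We call the nodes of length $2^{-12s}|\Delta|$ *fine cells*. For $s>s_0$, let $Z_s$ be the space of functions that are constant on fine cells, vanish outside the secondary sites, and are orthogonal to

$$\Pi_{k_s}(S)\ \text{ for every primary site } S,\qquad \Pi_{k'_s}(S')\ \text{ for every secondary site } S'.\tag{3.4}$$

For $s=s_0$, let $Z_{s_0}$ be the space of functions that are constant on fine cells, vanish outside $B_{s_0}$, and are orthogonal to $\Pi_r$.

**Lemma 3.1** *For each $a\in\{a_{\Delta,1},\dots,a_{\Delta,r}\}$ there are $c_s\in Z_s$ with $\|c_s\|\le2^{1-6s}$ such that*

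$$\psi:=a-\sum_{s=s_0}^jc_s\quad\text{is orthogonal to }\Pi_{k_j}.\tag{3.5}$$

**Proof.** After a rescaling that preserves $L_2$-norms, we may assume $\Delta=[-\frac12,\frac12]$. Define the seminorms

$$|P|_s:=\sup\{\langle c,P\rangle:\ c\in Z_s,\ \|c\|_{L_1}\le1\}.$$

It suffices to prove that

$$|\langle a,P\rangle|\le2\max_{s_0\le s\le j}2^{-12s}|P|_s,\qquad P\in\Pi_{k_j}.\tag{3.6}$$

Indeed, the Hahn–Banach theorem then gives $c_s\in Z_s$ satisfying (3.5) and $\sum_s2^{12s}\|c_s\|_{L_1}\le2$. Since $c_s$ is constant on fine cells, $\|c_s\|\le2^{6s}\|c_s\|_{L_1}$.

By homogeneity, we may assume $|P|_s\le2^{12s}$ for all $s$, and we have to show $|\langle a,P\rangle|\le2$. Put $d_s:=\lceil sW_s\rceil$. We prove the following statements by downward induction, with an absolute constant $A$:

$$E_{d_s}(P,B_s)\le1\qquad(s_0\le s\le j),\tag{3.7}$$

$$E_{k_s}(P,B_s)\le e^{A\ell_s}\qquad(s_0<s\le j).\tag{3.8}$$

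For $s=j$, (3.7) holds because $k_j\le d_j$.

*Step 1: (3.7) implies (3.8) for the same $s>s_0$.* Choose $R\in\Pi_{d_s}$ with $\|P-R\|_{B_s}\le1$. Then $|R|_s\le2^{12s}+1$. By finite-dimensional duality, there is a function $v$ in the sum of the spaces (3.4) such that $R-v$ has average at most $|R|_s$ in modulus on every fine cell within a secondary site.

On a secondary site $S'$, the function $R-v$ belongs to $\Pi_{d_s}$. By (2.1), its oscillation on a fine cell is at most

$$2d_s^2\,2^{-3s}\|R-v\|_{S'}\le\tfrac12\|R-v\|_{S'}.$$

Therefore $\|R-v\|_{S'}\le2^{13s}$.

Let $v_S$ be the component of $v$ in $\Pi_{k_s}(S)$. We have shown that $E_{k'_s}(R-v_S,S')\le2^{13s}$ for all secondary sites $S'\subset S$. Both $(d_s/k_s')^2$ and $(d_s/k_s)^2$ are at most $4s^8\le2^{t_s}\le2^{u_s}$. We may thus apply Lemma 2.1 first on $S$ and then on $B_s$:

$$E_{k_s}(R,S)\le E_{k'_s}(R-v_S,S)\le2^{Cu_sk'_s+13s},\qquad E_{k_s}(R,B_s)\le2^{Ct_sk_s+Cu_sk'_s+13s}.$$

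By (3.1) and (3.2), the last exponent is at most $C\ell_s$. This proves (3.8) and fixes $A$.

*Step 2: (3.8) for all indices greater than $s$ implies (3.7) for $s<j$.* Let $Q_i\in\Pi_{k_i}$ be a best approximation to $P$ on $B_i$, and let $F:=P-Q_{s+1}$. For $s+1<l\le i$ we have $\|Q_l-Q_{l-1}\|_{B_{l-1}}\le2e^{A\ell_l}$. Hence (2.3) gives

$$\|Q_l-Q_{l-1}\|_{B_i}\le2e^{A\ell_l}(30\cdot2^{i-l})^{k_l}.$$

Since $k_l\le(3/4)^{i-l}\ell_i$, summation over $l$ yields $\|F\|_{B_i}\le e^{C\ell_i}$ for $s<i\le j$. The series $\sum_i\ell_i/W_i=\sum_i1/(i\log^2i)$ converges, so Lemma 2.2 gives

$$|F(z)|\le e^{CW_s},\qquad|z|\le2^{s+2}.$$

Now $B_s\subset[-2^{s+1},2^{s+1}]$. By Cauchy's estimates, the Taylor polynomial of $F$ at $0$ of order $d_s$ approximates $F$ on $B_s$ within $2^{1-d_s}e^{CW_s}$. This is at most 1 because $s_0$ is large. As $k_{s+1}\le d_s$, we obtain (3.7), and the induction is complete.

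*Step 3: conclusion.* Choose $R\in\Pi_{d_{s_0}}$ with $\|P-R\|_{B_{s_0}}\le1$. The duality and oscillation argument of Step 1, applied to $Z_{s_0}$ on the whole of $B_{s_0}$, gives $E_r(R,B_{s_0})\le2^{13s_0}$. By (2.2),

$$E_r(R,\Delta)\le\big(15s_0^2\,2^{-s_0/2}\big)^r\,2^{13s_0}\le1 .$$

Thus $E_r(P,\Delta)\le2$. Since $a$ is orthogonal to $\Pi_r$ and $\|a\|_{L_1}\le1$, we get $|\langle a,P\rangle|\le2$. ∎

We define the remaining functions $\psi_{\Delta,i}$ by (3.5).

**Lemma 3.2** *The system $\{\psi_\nu\}$ is a Riesz basis and satisfies (1.4).*

**Proof.** Fix $s\ge s_0$. A correction $c_s$ belonging to a node of level $j$ is supported in $\hat I_s$, orthogonal to $\Pi_r$, and constant on the nodes of level $j+12s$. It is therefore a combination of Alpert functions of nodes $K\subseteq\hat I_s$ of level less than $j+12s$.

For a given $K$, this leaves at most $14s$ values of $j$, and at most $2^{s+t_s}$ nodes $\Delta$ for each $j$. So every Alpert function occurs in at most $14s\,2^{s+t_s}r\le2^{4s}$ of the corrections $c_{\nu,s}$. The Cauchy–Schwarz inequality gives

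$$\sum_\nu\langle f,c_{\nu,s}\rangle^2\le2^{2-12s}\,2^{4s}\|f\|^2 .$$

Consequently, the operator $Uf:=\sum_\nu\langle f,\psi_\nu\rangle a_\nu$ satisfies $\|U-\mathrm{Id}\|\le\sum_{s\ge s_0}2^{1-4s}\le\delta$. This proves (1.4). It also shows that $\psi_\nu=U^*a_\nu$ and $\phi_\nu:=U^{-1}a_\nu$ are dual Riesz bases. ∎

## 4 Near-Best Results for the Basis

We have to count the dual functions that do not vanish on an hp-space. This needs two lemmas. The first says that $W_s$ is rarely much smaller than $2^s$.

**Lemma 4.1** *Let $I$ be a node, $s>s_0$ and $Y>0$. At most $C2^s(Y/2^s)^{3/2}$ nodes $\Delta$ satisfy $I_s=I$ and $W_s\le Y$.*

**Proof.** Choose $\Delta$ uniformly among the $2^s$ nodes with $I_s=I$. Let $\varepsilon_1,\dots,\varepsilon_j$ be the digits of its address, read from the end. The first $s$ of them are independent and uniform. We have $\alpha_i=\frac12$ exactly when $\varepsilon_{i+1},\dots,\varepsilon_{\min\{i+t_i,j\}}$ coincide. Let $\chi_i$ be the indicator of this event and let $\kappa:=2^{3/4}$. Then

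$$(2^s/W_s)^{3/2}\le\kappa\prod_{s_0<i<s}\big(1+(\kappa-1)\chi_i\big).\tag{4.1}$$

Consider indices $s-1=:i_0\ge i_1>\dots>i_n>s_0$, with gaps $g_l:=i_{l-1}-i_l$. The event $\chi_{i_l}=1$ forces $\varepsilon_b=\varepsilon_{b+1}$ for $i_l<b\le i_l+\min\{g_l,t_{i_l}-1\}$. These ranges of $b$ are disjoint, so

$$\mathbb E(\chi_{i_1}\cdots\chi_{i_n})\le\prod_{l=1}^n\big(2^{-g_l}+2^{1-t_{i_l}}\big).$$

We sum successively over $i_n,\dots,i_1$ and use $\sum_{i>s_0}2^{1-t_i}\le\frac14$. The result is at most $\frac94(\frac54)^{n-1}$. Since $\frac54(\kappa-1)<1$, expanding the product shows that (4.1) has bounded expectation. The lemma follows from Chebyshev's inequality. ∎

Below, two intervals *overlap* if their interiors meet.

**Lemma 4.2** *Let $\Delta$ have level $j>s_0$. Suppose that one of the functions $\psi_{\Delta,i}$ is not orthogonal to $\Pi_q(J)$, where $J$ is a node. Then either $J\subsetneq\hat I_{s_0}$, or one of the following holds for some $s_0<s\le j$:*

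*(a) $k_s<q$, and either $J=I_s=\Omega$, or $J$ overlaps $B_s$ without containing it and $|J|\ge8^{-t_s}|I_s|$;*

*(b) $k'_s<q$, and $S'\subseteq J\subsetneq S$ for a primary site $S$ and a secondary site $S'$ of $(\Delta,s)$;*

*(c) $J\subsetneq S'$ for a secondary site $S'$ of $(\Delta,s)$.*

**Proof.** Assume that none of the alternatives holds. We first show that $c_s\perp\Pi_q(J)$ whenever $s>s_0$ and $B_s\not\subset J$.

Suppose that $J$ lies strictly inside a primary site. Since (c) fails, $J$ contains every secondary site that it overlaps. If there is such a site, then $q\le k'_s$ because (b) fails. Suppose instead that $J$ lies strictly inside no primary site. Then it contains every primary site that it overlaps. If there is such a site, then $q\le k_s$ because (a) fails. In both cases (3.4) gives the orthogonality.

If $B_{s_0}\not\subset J$, then $J$ does not overlap $\hat I_{s_0}$. So $a$ and $c_{s_0}$ vanish on $J$, and $\psi\perp\Pi_q(J)$.

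Otherwise let $s$ be the largest index with $B_s\subset J$. Since (a) fails, we have $q\le k_{s+1}$ if $s<j$, and $q\le k_j$ if $s=j$. The function

$$a-\sum_{l\le s}c_l=\psi+\sum_{l>s}c_l$$

is supported in $J$. It is orthogonal to $\Pi_q$ by (3.4) and (3.5). The corrections with $l>s$ are orthogonal to $\Pi_q(J)$ by the first part of the proof. Again $\psi\perp\Pi_q(J)$, contrary to the hypothesis. ∎

**Proof of Theorem 1.1.** In view of Lemma 3.2, it remains to prove (1.5). Constants may now depend on $s_0$. Consider the nodes of $T$, the nodes of level at most $s_0$, and all nodes $\Delta$ that satisfy an alternative of Lemma 4.2 for some $J\in\mathcal L(T)$ with $q=\mathcal P(J)$. Let $\mathcal A$ consist of these nodes and their ancestors. Then $\psi_{\Delta,i}\perp V(T,\mathcal P)$ for $\Delta\notin\mathcal A$.

In each alternative we have $J\subseteq\hat I_s$ for the relevant $s$, and hence $\hat I_s\in T$. So we only need to count $\Delta$ and its ancestors below $\hat I_s$, which form a path of at most $s+t_s\le2s$ nodes. The nodes of level at most $s_0$ and the alternative $J\subsetneq\hat I_{s_0}$ contribute at most $C\#T$ nodes.

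*Alternative (a).* Fix $J$ and $q$, where necessarily $q>r$. From $2^{s/2}\le W_s<qs\log^3s$ we obtain

$$s\le C\log q,\qquad W_s\le Y:=Cq\log q\,(\log\log q)^3 .$$

For fixed $s$, we have $2^{-t_s}|J|\le|I_s|\le8^{t_s}|J|$, and the closure of $B_s$ contains an endpoint of $J$. This leaves at most $Ct_s\le C\log\log q$ choices of $I_s$. By Lemma 4.1, each choice accounts for

$$n\le C2^s\min\{1,(Y/2^s)^{3/2}\}$$

nodes $\Delta$. If $n\ge1$, the number of nodes on their paths to $\hat I_s$ is at most

$$t_s+\sum_{i=0}^s\min\{n,2^i\}\le Cn^{5/6}2^{s/6}\le C\min\{2^s,\,Y^{5/4}2^{-s/4}\}.$$

The last expression sums over $s$ to at most $CY$. The contribution of $J$ is therefore at most $Cq\lambda(q)$.

*Alternative (b).* Fix $J$, $q$ and $s$. The site $S$ is one of the $3u_s$ nearest ancestors of $J$. It determines $|\Delta|$ and the last $t_s$ digits of the address of $\Delta$, and it leaves at most three choices of $I_s$. Moreover, $W_s<qs^3$. By Lemma 4.1 and the inequality $\min\{x,y\}\le x^{1/3}y^{2/3}$, the number of nodes $\Delta$ for a given $S$ is at most

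$$C\min\big\{2^{s-t_s},\ 2^s(qs^3/2^s)^{3/2}\big\}\le C2^{-t_s/3}qs^3\le Cqs^{-4}.$$

We multiply by $3u_s$ for the choice of $S$ and by $2s$ for the path. Summing over $s$ shows that the contribution of $J$ is at most $Cq$.

*Alternative (c).* Here we count over all leaves at once. For each pair $(\Delta,s)$ that occurs, choose one of its secondary sites $S'$ that belongs to $T$. Charge the pair to $S'$ and its $s-1$ nearest ancestors, all of which lie in $T$.

Each charged node determines the pair. Indeed, by (3.3), deleting the terminal zeros of its address exposes a run of exactly $s$ ones. This gives $s$, and the position of the run gives the level of $\Delta$. The $s+2$ digits before the separating zero give the position of $\Delta$ on its level modulo $2^{s+2}$. Since the charged node lies in $B_s$, there are at most $3\cdot2^s$ consecutive candidates for $\Delta$, and so $\Delta$ is determined.

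Thus different pairs are charged to disjoint subsets of $T$. Each pair is charged to $s$ nodes and adds at most $2s$ nodes. The total contribution is at most $2\#T$.

Since $\#T<2\#\mathcal L(T)$, we have proved that

$$\#\mathcal A\le C\sum_{J\in\mathcal L(T)}\mathcal P(J)\lambda(\mathcal P(J)).\tag{4.2}$$

Finally we relabel the basis, independently of $(T,\mathcal P)$. Write $r=2^b$. Assign the $r$ functions of each node to its $r$ descendants $b$ generations below. Assign the $r$ functions that came from $\Pi_r(\Omega)$ to the index $0$ and the $r-1$ nodes of level less than $b$. These $r-1$ nodes, together with the nodes that receive functions from $\mathcal A$, form a set closed under taking ancestors. It is the set of internal nodes of a full tree $\mathcal T\supset T$ with $r(1+\#\mathcal A)$ leaves. Now (4.2) gives (1.5). ∎

**Proof of Corollary 1.2.** Let $v$ attain the minimum in (1.2). By Theorem 1.1, $v\in X(\mathcal T)$ for a full tree with at most $m$ leaves. The coefficients of $f$ and $f-v$ coincide at all nodes that are not internal nodes of $\mathcal T$. Hence (1.4) gives

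$$\sum_{\Delta\in\mathcal L(\mathcal T)}e(\Delta)\le(1+\delta)^2\sigma_n(f).\tag{4.3}$$

The sum of the squares of the coefficients omitted from $g_m$ is at most the left side of (4.3).

The errors (1.6) satisfy $e(\Delta)\ge e(\Delta')+e(\Delta'')$. Under this condition, [2, Theorem 2.1] states that for $m\le N$ and every full tree $\mathcal T$ with at most $m$ leaves,

$$\sum_{\Delta\in\mathcal L(\mathcal T_N)}e(\Delta)\le\frac N{N-m+1}\sum_{\Delta\in\mathcal L(\mathcal T)}e(\Delta).$$

Both estimates in (1.7) now follow from the lower bound in (1.4). ∎

**Remark 4.3** *Integration transfers these results to continuous hp finite elements in $\{u\in H^1(0,1):u(0)=0\}$ with the norm $\|u'\|$. In $d$ variables, tensor products give a partial result. Polynomials of coordinate orders $p_i$ on a dyadic box with side lengths $2^{-j_i}$ need at most $\prod_{i=1}^dC(j_i+p_i\lambda(p_i))$ tensor product functions. This follows by applying (1.5) to the path leading to each side. A partition of complexity $N=\sum\prod_ip_i$ thus costs $\mathcal O(N\lambda(N)^d)$ terms if $j_i\le Cp_i$ on every box. We do not prove such a bound for general multivariate partitions.*

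## 5 Necessity of the Logarithm

We test the basis on Cauchy kernels. Their hp-approximations force most coefficients to be extremely small. On the other hand, the coefficients depend analytically on the pole, and Jensen's inequality limits how small they can be on average.

**Proof of Theorem 1.3.** Let $\{\psi_n\}$ be the dual of the given basis. The constants $c,C>0$ depend only on the Riesz bounds. Suppose that $M(N)\le\eta N\log N$ for all large $N$. We show that $\eta\ge c$.

For $z=x+iy$ with $y>0$, define

$$F_n(z):=\int_0^1\frac{\psi_n(\xi)}{\xi-z}\,d\xi,\qquad \varrho_n(z):=y^3|F_n'(z)|^2 .$$

Plancherel's theorem gives

$$\int_{\mathbb R}|F_n(x+iy)|^2dx\le C,\qquad\iint_{y>0}\varrho_n(z)\,\frac{dx\,dy}{y^2}\le C .\tag{5.1}$$

The Riesz bounds, applied to $(\xi-z)^{-2}$, give

$$c\le\sum_n\varrho_n(z)\le C,\qquad0\le x\le1,\quad0<y\le1 .\tag{5.2}$$

Let $m$ be a large integer and $y_0:=2^{-m}$.

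*Step 1: sparsity of the kernels.* Let $y\ge y_0$. Starting from $\Omega$, split a node $J$ whenever $|J|>\operatorname{dist}(z,J)$. This produces at most $Cm$ leaves. For $L\ge m$, the Taylor polynomials of order $\lceil8L\rceil$ at the midpoints of the leaves approximate $(\xi-z)^{-1}$ and $(\xi-z)^{-2}$ uniformly within $e^{-2L}$. Apply the hypothesis to the real and imaginary parts of these approximations. It follows that, after removal of at most

$$C\eta\,mL\log L\tag{5.3}$$

indices, both sequences $(F_n(z))_n$ and $(F_n'(z))_n$ have $\ell_2$-norm less than $e^{-L}$.

Consider the pairs $(n,z)$ with

$$0\le x\le1,\qquad2^{-m/2}\le y\le2^{-m/4},\qquad\varrho_n(z)\ge m^{-3}.$$

Equip this set with the measure $d\mu:=\varrho_n(z)\,dx\,dy/(my)$, using counting measure in $n$. By (5.3) with $L=m$, the terms smaller than $m^{-3}$ contribute $o(1)$ to the sum in (5.2). Hence the total mass of $\mu$ lies between $c$ and $C$.

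*Step 2: an upper bound.* Let $\pi_z(\xi):=y/((\xi-x)^2+y^2)$. We claim that each of these pairs satisfies

$$H(n,z):=\int_{\mathbb R}\log^-|F_n(\xi+iy_0)|\;\pi_z(\xi)\,d\xi\le C\log m,\tag{5.4}$$

where $\log^\pm t:=\max\{\pm\log t,0\}$.

By Cauchy's estimate, there is a point $z'$ with $|z'-z|=y/2$ and $\sqrt y\,|F_n(z')|\ge\frac12m^{-3/2}$. The function $F_n$ is bounded and analytic on $\{\operatorname{Im}\zeta\ge y_0\}$. So $\log(\sqrt y\,|F_n(z')|)$ is at most the Poisson integral of $\log(\sqrt y\,|F_n|)$ over the boundary line. The Poisson kernel at $z'$ is comparable to $\pi_z$, and $\pi_z\le1/y$. By $\log^+t\le t^2$ and (5.1), the positive part of the integral is at most $C$. Its negative part is therefore at most $C\log m$. Since $y\le1$, this proves (5.4).

*Step 3: a lower bound.* For $m\le L\le2^{m/8}$, let

$$G_{n,L}:=\{\xi\in[0,1]:\ |F_n(\xi+iy_0)|>e^{-L}\}.$$

By (5.3), $\sum_n|G_{n,L}|\le C\eta\,mL\log L$. The second inequality in (5.1) then gives

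$$\int\frac{|G_{n,L}|}{y}\,d\mu\le C\eta L\log L .$$

Set $\beta:=C_1\eta L\log L$, with $C_1$ large enough in terms of the Riesz bounds. Then $|G_{n,L}|\le\beta y$ on a set of pairs carrying at least half of the mass of $\mu$.

For large $m$ we have $\beta\ge1$ and $2\beta y\le\frac12$. For each pair in this set, the points of $[0,1]\setminus G_{n,L}$ within distance $2\beta y$ of $x$ therefore have measure at least $\beta y$. At these points $\pi_z\ge1/(5\beta^2y)$. Consequently,

$$\int\Big(\int_{[0,1]\setminus G_{n,L}}\pi_z(\xi)\,d\xi\Big)d\mu\ge\frac c{\eta L\log L}.$$

We integrate over $L$ and use that $\log^-t$ is the length of $\{L>0:t\le e^{-L}\}$. Together with (5.4), this yields

$$C\log m\ge\int H\,d\mu\ge\frac c\eta\int_m^{2^{m/8}}\frac{dL}{L\log L}=\frac c\eta\,(1+o(1))\log m .$$

Letting $m\to\infty$ gives $\eta\ge c$, which proves (1.8). ∎

**Remark 5.1** *A factor $(\log\log N)^4$ separates the two theorems. Two of its powers come from the summability of $\ell_s/W_s$, one from the sampling on primary sites, and one from the number of levels in alternative (a). We have not tried to reduce it.*
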